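# When Can a Performance Shift Be Explained? Sparse Joint Shift and the Relaxation Time of a Known Source

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deployed model loses accuracy, its owner wants to know which features are responsible. We study this question under sparse joint shift (SJS), where the label and at most $m$ of $d$ features shift. An *explanation* names only features that truly shifted and, together with the label, accounts for the performance change up to $\varepsilon$.

For every known source distribution, discrete or continuous, we show that the sample complexity is governed by one number $\tau_m$, a sparse version of the relaxation time of the source's Gibbs sampler. At failure probability $\delta\le 1/(6m)$, the number of labeled target samples needed is $\tau_m$, up to a factor $\mathrm{poly}(m,1/\varepsilon)\log(d/\delta)$. Without labels, and under a quantitative rank condition, the dependence is at most $\tau_m^2$. Some sources require the square.

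We also give a label-free algorithm whose cost is polynomial in $d$, $m$, $1/\varepsilon$, the full relaxation time, and the logarithm of the largest importance weight. It needs conditional samplers for the source and $2m+1$ disjoint informative blocks of features. It succeeds even when recovering all shifted features takes $2^{\Omega(m)}$ samples.

## 1 Introduction

Monitoring a model involves two tasks: estimating how much its performance has changed, and explaining why. Chen, Zaharia and Zou [1] introduced SJS to do both without target labels. Under SJS, the label and a few unknown features shift, and the conditional distribution of the other features is preserved.

Their guarantee for explanation rests on recovering the entire shift. It covers discrete features, searches over all $\binom dm$ feature sets, and has a sample threshold that depends on the unknown target. Some of this cost is inherent, since recovering the shifted set can take exponentially many samples in $m$ (Section 4.1).

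A user, however, needs only the shifted features that account for the change in *this model's* performance. We determine when those can be found. The answer depends on how quickly a Gibbs sampler moves through the source distribution.

**Why a sampler matters: a motivating example.** A lender's model degrades after a campaign attracts older customers. Income and balance drift too, because they correlate with age, but the right explanation is "age". Now suppose the table also records years since leaving school. To decide which of the two features drove the shift, we need customers for whom they disagree. A Gibbs sampler needs the same records to travel from young customers to old ones, since it changes one feature at a time. We prove that the two difficulties are quantitatively linked for every source.

**Our contributions** are as follows. The source is assumed known, except in the Ising result.

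1. We characterize the sample complexity of explanation by $\tau_m$, for $\delta\le1/(6m)$ and up to $\mathrm{poly}(m,1/\varepsilon)\log(d/\delta)$ factors. The dependence is linear with target labels. Without labels it is between linear and quadratic, under a rank condition (Theorem 1).
2. We find the minimax rate with labels, $\Theta(m\tau\varepsilon^{-2}\log(1/\delta))$, over sources with full relaxation time $\tau\ge2$, for $d\ge2m$ and small $\varepsilon,\delta$. Without labels, order $\tau^2/\varepsilon^2$ samples can be necessary (Theorem 2).
3. We give a polynomial-time label-free algorithm for rapidly mixing sources with $2m+1$ informative blocks (Theorem 3). It yields a sharp threshold for Ising sources with enough informative features, from samples alone. Given a robust training routine, it also matches the guarantee of an oracle that knows the shifted features.

**Related Work.** **Sparse joint shift:** Tasche [2] describes SJS through densities and gives a conditional confusion-matrix criterion for identifiability. Amoukou et al. [3] identify the minimal shifted set at the population level and search over candidate subsets. We know of no earlier characterization of the cost of explanation under SJS, or of a guarantee polynomial in $m$.

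**Attributing shifts:** Shapley methods assign a change to the mechanisms of a causal graph [4, 5]. Singh et al. [6] test whether a given feature subset explains a performance drop. Kulinski et al. [7] localize shifts through conditional distributions, and Lyu et al. [8] control false selections in a sparse model of concept shift. Resampling from known conditionals is the model-X idea [9], which also has a betting version [10]. Our question is when control of false selections is compatible with accounting for the whole change, for an arbitrary model and arbitrary weights.

**Markov chains:** The closest technical precedent is Blanca et al. [11]. They relate identity testing to approximate tensorization, using conditional queries to the unknown distribution. We have only ordinary target samples. A qualitative link between Gibbs sampling and intersections of $\sigma$-fields appears in [12]. Our proofs borrow Stein's method for Gibbs samplers [13], Feynman–Kac bounds under a Poincaré inequality [14], the truncation argument behind Cheeger's inequality, and the median rule for invalid instruments [15].

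## 2 Preliminaries and Problem Statement

**Tasks and models.** The features $x=(x_1,\dots,x_d)$ take values in standard Borel spaces, and $y\in[L]$ with $L\ge2$. A model $f$ enters through its loss $\ell(x,y)\in[0,1]$, for example $\mathbf 1\{f(x)\ne y\}$. The source is $P$. Norms, inner products and unmarked expectations refer to $P$, and $\|\cdot\|$ is the $L^2$ norm. We assume that some feature is not a function of the label.

For $S\subseteq[d]$, put
$$\mathcal F_S=\sigma(x_S,y),\qquad \Pi_S=\mathbb E[\,\cdot\mid\mathcal F_S],\qquad D_j=1-\Pi_{[d]\setminus\{j\}}.$$
Throughout, $1\le m\le d$, $0<\varepsilon<1/2$ and $0<\delta\le1/6$. The letters $c,C$ denote positive absolute constants.

**Sparse joint shift.** Let $\mathcal N_S$ be the set of distributions $wP$ whose weight $w$ is $\mathcal F_S$-measurable. The target $Q=wP$ is under $m$-SJS if $Q\in\mathcal N_I$ for some $|I|\le m$. Any such $I$ is a *shift set*. For $Q\ll P$, this is the definition in [1]; see [2].

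**Problem statement.** The performance change is $\Delta=\mathbb E_Q\ell-\mathbb E\ell$. Reweighting only the label and the features in $K$ gives the distribution $Q_K=(\Pi_Kw)P$. The part of $\Delta$ that it misses is
$$R_K=\mathbb E_Q\ell-\mathbb E_{Q_K}\ell=\mathbb E_Q[\ell-\Pi_K\ell].$$

**Definition 1 (Explanation).** A set $K$ is an *$\varepsilon$-explanation* if it is contained in every shift set and $|R_K|\le\varepsilon$.

Let $n_{\rm lab}$ be the least $n$ with the following property. For every loss, some procedure that knows $P$, $\ell$ and $m$ finds an $\varepsilon$-explanation from $n$ labeled target samples, with probability at least $1-\delta$ under every $m$-SJS target. Define $n_{\rm unl}$ likewise for unlabeled samples. Clearly $n_{\rm lab}\le n_{\rm unl}$.

## 3 Relaxation Time: What Makes a Shift Explainable

To name feature $j$, a procedure must rule out every candidate shift set that omits $j$. The next definition measures how closely such rivals can imitate a shift.

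**Definition 2 (Sparse relaxation time).** A *configuration* consists of sets $K\subsetneq I$ and, for each $j\in I\setminus K$, a set $J_j\supseteq K$ with $j\notin J_j$. All these sets have size at most $m$. Let $\tau_m$ be the least constant, possibly infinite, such that
$$\|g-\Pi_Kg\|^2\le\tau_m\sum_{j\in I\setminus K}\|g-\Pi_{J_j}g\|^2\tag{1}$$
for every configuration and every $g\in L^2(\mathcal F_I)$.

We have $1\le\tau_1\le\dots\le\tau_d=:\tau$. When $m=d$, the worst choice is $I=[d]$ and $J_j=[d]\setminus\{j\}$. Hence $\tau$ is the least constant with
$$\|g-\Pi_Kg\|^2\le\tau\sum_{j\notin K}\|D_jg\|^2\qquad\text{for all }K\text{ and }g.\tag{2}$$
This is the relaxation time, in sweeps, of the Gibbs sampler with the label and any subset of features held fixed. If the features are independent given the label, then $\tau=1$ by the Efron–Stein inequality. Proofs of the results below are in Appendix B.

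### 3.1 How many samples does an explanation take?

Without labels we need an identifiability assumption. The *rank condition* holds with constant $\kappa$ if
$$\|g\|_1\le\kappa\,\|\mathbb E[g\mid x]\|_1\qquad\text{for all }|S|\le2m\text{ and }g\in L^1(\mathcal F_S).\tag{3}$$
For a finite source with full support, such a $\kappa$ exists exactly when the distributions $\{P(\cdot\mid x_S,y)\}_{y}$ of the remaining features are linearly independent for all such $S$ and $x_S$. Thus (3) quantifies the assumption of [1, Theorem 1].

**Theorem 1.** *Let $P$ be any source.*

*(a) If $\delta\le1/(6m)$, then $n_{\rm lab}\ge\tau_m/8$, even for 0-1 losses.*

*(b) $n_{\rm lab}\le Cm^3\tau_m\,\varepsilon^{-2}\log(d/\delta)$.*

*(c) Under (3), $n_{\rm unl}\le C\kappa^2m^4\tau_m^2\,\varepsilon^{-2}\log(d/\delta)$.*

These bounds hold for each source separately. They involve no alphabet size, smoothness, bound on the weights, or minimum shift strength.

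In particular, fix $\varepsilon$, let $\delta=1/(6m)$, and consider any family of sources with $\kappa\le\mathrm{poly}(m,\log d)$. Then $\mathrm{poly}(m,\log d)$ unlabeled samples suffice if and only if $\tau_m\le\mathrm{poly}(m,\log d)$.

### 3.2 What do target labels buy?

Chen et al. ask how target labels could help estimation. For explanation, labels can reduce the dependence on $\tau$ from quadratic to linear.

**Theorem 2.** *(a) Every source satisfies $n_{\rm lab}\le Cm\tau\varepsilon^{-2}\log(d/\delta)$.*

*(b) Let $t\ge2$, $d\ge2m$, $\delta\le d^{-4}$ and $\varepsilon\le c$. Some source with $\tau=t$ has $n_{\rm lab}\ge cm\tau\varepsilon^{-2}\log(1/\delta)$.*

*(c) Let $t\ge2$, $d=5$, $m=1$ and $\varepsilon\le1/12$. Some source with $\tau=t$ and $\kappa=2$ has $n_{\rm unl}\ge c\tau^2/\varepsilon^2$.*

In the range of (b), the first two bounds agree up to a constant. Since $\tau_1\le\tau$, part (c) shows that the square in Theorem 1(c) cannot be removed.

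## 4 Label-Free Explanation in Polynomial Time

The preceding upper bounds ignore computation. We now give an efficient algorithm, under a stronger form of the rank condition.

**Definition 3 (Anchors).** The source has *anchors* with constant $\kappa$ if there are disjoint blocks $B_1,\dots,B_{2m+1}\subseteq[d]$ and functions $\psi_{b,a}(x)$ such that
$$\sum_{a=1}^L|\psi_{b,a}|\le\kappa,\qquad \mathbb E[\psi_{b,a}(x)\mid x_{B_b^c},y]=\mathbf 1\{y=a\}.$$

In words, each block is informative about the label given the other features. The functions $\psi_{b,a}$ invert a conditional confusion matrix, as in [2]. Anchors may themselves shift, and we do not know which ones do.

Anchors imply (3). Choose a block $B_b$ disjoint from $S$ and let $h(x)=\sum_a\psi_{b,a}(x)\operatorname{sign}g(x_S,a)$. Then $|h|\le\kappa$ and $\langle g,h\rangle=\|g\|_1$.

### 4.1 The algorithm

We assume that we can evaluate $\ell$ and $\psi$, and can redraw one feature or one block from its source conditional. Suppose $w\le M$, and set
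$$N=\lceil d\tau\log(2M/\varepsilon)\rceil,\qquad T=N/d,\qquad \xi=\varepsilon/(4m).$$
Any known upper bound may be used for $\tau$. A *$K$-step* picks $i\in[d]$ uniformly and, if $i\notin K$, redraws $x_i$ given the other features and the label. The algorithm has three components.

**Blame sampler.** Given $K$, a feature $j\notin K$ and a point $z=(x,y)$, draw $k$ uniformly from $\{0,\dots,N-1\}$. Obtain $z'$ by running $k$ $K$-steps from $z$. Obtain $z''$ by starting again from $z$, redrawing $x_j$, and then running $k$ $K$-steps. Return
$$Z_j(z)=T\,[\ell(z')-\ell(z'')].$$

**Label remover.** Given an unlabeled $x$ and a block $B_b$, form $x^a$ by redrawing that block as if the label were $a$. Put
$$Z_{j,b}(x)=\sum_a\psi_{b,a}(x)\,Z_j(x^a,a).$$
Average this over the target samples, and let $\hat\beta_j$ be the median of the $2m+1$ averages.

**Feature selector.** Start from $K=\emptyset$. In each round, compute $\hat\beta_j$ for all $j\notin K$ and add every feature with $|\hat\beta_j|>\xi$. Stop when nothing is added, or after $m+1$ rounds.

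**Theorem 3.** *Suppose $\tau<\infty$, the source has anchors with constant $\kappa$, and the target is under $m$-SJS with $w\le M$. From*
$$n=\big\lceil C\kappa^2m^2T^2\varepsilon^{-2}\,(m+\log(d/\delta))\big\rceil$$
*unlabeled target samples, the algorithm returns an $\varepsilon$-explanation with probability at least $1-\delta$. It makes $O(m^2d^2LTn)$ sampler and function calls.*

*The conclusion persists if, at every input, each sampler errs by at most $\eta=\varepsilon/(40m\kappa TN)$ in total variation and each vector $(\psi_{b,a})_a$ errs by at most $\eta$ in $\ell_1$. With target labels, anchors are unnecessary, $\kappa$ is replaced by $1$, and any $m\le d$ is allowed.*

Informally, the Gibbs sampler undoes the shift one feature at a time. The accounting is arranged so that an unshifted feature has expected blame exactly zero, however strongly it correlates with shifted ones.

**Comparison with recovering the shift set.** Take independent uniform bits together with anchors that are independent given the label. Let $w=2\cdot\mathbf 1_A(x_I)$, where $A$ is a uniformly random half of $\{\pm1\}^m$. Conditional on no value of $x_I$ repeating, target and source samples have the same distribution. Recovering $I$ therefore takes $\Omega(2^{m/2})$ samples, by the birthday argument familiar from junta distributions [16]. Here $\tau=1$ and $M=2$, so Theorem 3 explains any model's performance change in polynomial time.

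### 4.2 Unknown sources and robust models

The source can sometimes be learned well enough to run the algorithm. Consider two classes, each of probability at least $1/4$, with
$$P(x\mid y)\propto\exp\big(\tfrac12x^\top\Theta x+h_y^\top x\big),\qquad x\in\{\pm1\}^d.$$
Here $\Theta$ is symmetric with zero diagonal, $\max_j\sum_k|\Theta_{jk}|\le\omega$, and $\|h_y\|_\infty\le1$. Assume that $|h_{1,k}-h_{2,k}|\ge1$ for at least $2m+1$ features.

**Corollary 4.** *Fix $\omega$.*

*(a) If $\omega<1$, every $m$-SJS of such a source can be explained without knowing its parameters. This takes $\mathrm{poly}(m,1/\varepsilon)\log(d/\delta)$ unlabeled target samples, and $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$ time and labeled source samples.*

*(b) If $\omega>1$, $d\ge3m+1$ and $\delta\le1/(6m)$, some such source has $n_{\rm lab}\ge e^{\Omega(m)}$ as $m\to\infty$.*

Explanations also help with building models robust to SJS, which [1] leaves open. Let $W_S(f)$ be the largest risk of $f$ over targets in $\mathcal N_S$ with weights at most $M$. Suppose a training routine, using only the source, maps $K$ to a model $f_K$ with $W_K(f_K)\le\inf_{f\in\mathcal H}W_K(f)+\varepsilon$.

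**Corollary 5.** *Under the assumptions of Theorem 3, and with the same target samples, at most $m+1$ training calls produce a model $\hat f$ such that, with probability at least $1-\delta$,*
$$\mathbb E_Q\ell_{\hat f}\le\inf_{f\in\mathcal H}W_I(f)+2\varepsilon\qquad\text{for every shift set }I.$$

The target sample size does not depend on the model class $\mathcal H$.

### 4.3 Is rapid mixing needed?

For unrestricted shifts it is. Consider finite sources with efficient conditional samplers and smallest positive mass at least $2^{-\mathrm{poly}(d)}$. Take $m=d$, $\delta=1/(6d)$, fixed $\varepsilon$, and labeled targets. By Theorems 1(a) and 3, polynomial sample complexity, polynomial time, and $\tau\le\mathrm{poly}(d)$ are all equivalent.

For sparse shifts, one might hope to replace $\tau$ by $\tau_m$ in Theorem 3. This would solve a decoding problem for which no efficient algorithm is known.

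**Theorem 6.** *Suppose an algorithm runs in time $\mathrm{poly}(d)$ and finds a $\tfrac14$-explanation with probability $2/3$ whenever $\tau_m=1$, $w\le4$, and anchors with $\kappa=2$ are given. It may use target labels and all source conditional samplers. Then every binary linear code of minimum distance greater than $2m$ can be decoded from $m$ errors in randomized polynomial time.*

## 5 Conclusion

For a known source, the sample cost of explaining a performance change under SJS is governed by a relaxation time. With rapid mixing and enough informative features, explanations can be computed without labels in polynomial time, even when the shift itself cannot be learned efficiently. It remains open to determine, source by source, where the unlabeled complexity falls between $\tau_m$ and $\tau_m^2$.

## A Limitation Discussion

This paper is theoretical and reports no experiments. Apart from Corollary 4, it assumes a known source or accurate conditional samplers, whereas [1] works from source samples. We assume exact SJS and $Q\ll P$. The lower bounds are worst-case over models and targets, so a particular model may be easier to explain. Explanations need not have minimum size. The powers of $m$ in Theorems 1 and 3 are not claimed to be optimal.

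## B Missing Proofs

For a fixed configuration, write $r=|I\setminus K|$ and
$$\mathcal E(g)=\sum_{j\in I\setminus K}\|g-\Pi_{J_j}g\|^2=\sum_{j\in I\setminus K}\mathbb E\operatorname{Var}(g\mid\mathcal F_{J_j}).$$

### B.1 Proof of Theorem 1(a)

Fix $0<t<\tau_m$. Choose a configuration and $g\in L^2(\mathcal F_I)$ with $\|g-\Pi_Kg\|^2>t\,\mathcal E(g)$.

**Truncation.** Subtract from $g$ a conditional median $\mu$ given $\mathcal F_K$. It is square integrable, since $\mu^2\le2\Pi_K(g^2)$. This leaves $\mathcal E(g)$ unchanged because $K\subseteq J_j$. Afterwards $\|g\|^2\ge\|g-\Pi_Kg\|^2>t\,\mathcal E(g)$.

The positive and negative parts $g_+,g_-$ have disjoint supports, so their conditional covariances are nonpositive. Hence $\mathcal E(g)\ge\mathcal E(g_+)+\mathcal E(g_-)$. Both $\mathcal E$ and $\|\cdot\|^2$ are also additive over classes. So one of the functions $g_\pm\mathbf 1\{y=a\}$, once normalized, gives an $\mathcal F_I$-measurable $h\ge0$ with
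$$\|h\|=1,\qquad \mathcal E(h)<1/t,\qquad P(h>0\mid\mathcal F_K)\le\tfrac12.$$

**The model and target.** Let $f(x)=a$ exactly when $h(x,a)=0$, use the 0-1 loss, and put $Q=h^2P\in\mathcal N_I$. On $\{y=a\}$ we have $\ell=\mathbf 1\{h>0\}$. Thus $\mathbb E_Q\ell=1$, while $\Pi_{K'}\ell\le1/2$ on $\{y=a\}$ for every $K'\subseteq K$. Hence $R_{K'}\ge1/2>\varepsilon$ for these sets. Every explanation for $Q$ therefore contains some $j\in I\setminus K$.

**The rivals.** Put $\alpha_j=\|h-\Pi_{J_j}h\|^2$, $h_j=\Pi_{J_j}h/\|\Pi_{J_j}h\|$, and $Q^{(j)}=h_j^2P$. This target has shift set $J_j\not\ni j$. Since $\langle h,h_j\rangle=\sqrt{1-\alpha_j}$,
$$\|h^{\otimes n}-h_j^{\otimes n}\|^2=2-2(1-\alpha_j)^{n/2}\le2n\alpha_j.$$

Let $\phi_j$ be the probability, given the data, that a valid procedure names $j$. Its mean under $Q^{(j)}$ is at most $\delta$. Its mean under $Q$ is therefore
$$\|\sqrt{\phi_j}\,h^{\otimes n}\|^2\le(\sqrt\delta+\sqrt{2n\alpha_j})^2\le2\delta+4n\alpha_j.$$
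Summing over $j$ gives $1-\delta\le2m\delta+4n/t$, so $n\ge t/8$. Let $t\uparrow\tau_m$. ∎

### B.2 Proof of Theorem 1(b) and (c)

Assume $\tau_m<\infty$. We first construct statistics that refute at least one rival whenever $K$ is insufficient.

**Lemma 7.** *Fix a configuration and a sign $s$. There are positive functions $e_j$, for $j\in I\setminus K$, such that $\Pi_{J_j}e_j=1$ and*
$$\sum_j\big(\mathbb E_Q[1/e_j]-1\big)\le-\frac{\varepsilon^2}{8\tau_m}$$
*for every $Q\in\mathcal N_I$ with $sR_K\ge\varepsilon$.*

*Proof.* Let $V=s(\Pi_I\ell-\Pi_K\ell)$ and $\lambda=\varepsilon/(4\tau_m)$. Then $|V|\le1$ and $\Pi_KV=0$. For $g\in L^2(\mathcal F_I)$ and $g_0=\Pi_Kg$, inequality (1) gives
$$\langle g,Vg\rangle=\mathbb E[V(g^2-g_0^2)]\le2\|g\|\,\|g-g_0\|\le2\|g\|\sqrt{\tau_m\mathcal E(g)}.$$
Therefore $\lambda\langle g,Vg\rangle\le\mathcal E(g)+\lambda^2\tau_m\|g\|^2$.

On $L^2(\mathcal F_I)$, consider the operator $A=\sum_j\Pi_I\Pi_{J_j}+1+\lambda V$. It is self-adjoint and positive semidefinite, and it preserves nonnegative functions. Moreover,
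$$\langle g,Ag\rangle=(r+1)\|g\|^2-\mathcal E(g)+\lambda\langle g,Vg\rangle\le(r+1+\lambda^2\tau_m)\|g\|^2.$$
With $\rho=r+1+2\lambda^2\tau_m$, the series $u=\sum_{k\ge0}\rho^{-k}A^k\mathbf 1$ thus converges in $L^2$. It satisfies $u\ge1$ and $Au=\rho(u-1)\le\rho u$. Dividing by $u$,
$$\sum_j\frac{\Pi_I\Pi_{J_j}u}{u}\le r+2\lambda^2\tau_m-\lambda V.\tag{4}$$

Set $e_j=u/\Pi_{J_j}u$, so that $\Pi_{J_j}e_j=1$. Since $w/u$ is $\mathcal F_I$-measurable, the left side of (4) has $Q$-mean $\sum_j\mathbb E_Q[1/e_j]$. Also $\mathbb E_QV=sR_K\ge\varepsilon$, and $2\lambda^2\tau_m-\lambda\varepsilon=-\varepsilon^2/(8\tau_m)$. ∎

**Lemma 8.** *Assume (3) and fix a configuration. There are functions $h_j(x)$ with $|h_j|\le\kappa\tau_m$ such that $\mathbb E_Qh_j=0$ for every $Q\in\mathcal N_{J_j}$, and $\sum_j\mathbb E_Qh_j=R_K$ for every $Q\in\mathcal N_I$.*

*Proof.* For events $E\in\mathcal F_I$ and $E_j\in\mathcal F_{J_j}$, inequality (1) and the optimality of projections give
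$$\|\mathbf 1_E-\Pi_K\mathbf 1_E\|_1=2\|\mathbf 1_E-\Pi_K\mathbf 1_E\|^2\le2\tau_m\sum_j\|\mathbf 1_E-\mathbf 1_{E_j}\|_1.$$
Let $g\in L^1(\mathcal F_I)$ and $g_j\in L^1(\mathcal F_{J_j})$. Apply this to $E=\{g>v\}$ and $E_j=\{g_j>v\}$, and integrate over $v\in\mathbb R$. We obtain
$$\|g-\Pi_Kg\|_1\le2\tau_m\sum_j\|g-g_j\|_1.$$
Each $g-g_j$ depends on the label and at most $2m$ features. By (3),
$$|\langle g,\ell-\Pi_K\ell\rangle|=|\langle g-\Pi_Kg,\ell-\tfrac12\rangle|\le\kappa\tau_m\sum_j\|\mathbb E[g-g_j\mid x]\|_1.$$

Thus $(\mathbb E[g-g_j\mid x])_j\mapsto\langle g,\ell-\Pi_K\ell\rangle$ is a well-defined linear functional of norm at most $\kappa\tau_m$ on a subspace of $L^1(P_x)^r$, with the sum norm. The Hahn–Banach theorem gives $h_j(x)$ with $|h_j|\le\kappa\tau_m$ and
$$\langle g,\ell-\Pi_K\ell\rangle=\sum_j\langle g-g_j,h_j\rangle.$$
For the first claim, let one $g_j$ equal $w$ and set the other functions to zero. For the second, take $g=w$ and all $g_j=0$. ∎

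**The tests.** There are at most $\Gamma=(d+1)^{m(m+2)}$ configurations. Put $\delta'=\delta/(4m\Gamma)$, so that $\log(1/\delta')=O(m^2\log(d/\delta))$. For each configuration, sign $s$ and $j\in I\setminus K$, we build a test that may reject the set $J_j$. The tests have two properties.

1. If $Q\in\mathcal N_{J_j}$, the test rejects with probability at most $\delta'$.
2. If $Q\in\mathcal N_I$ and $sR_K>\varepsilon$, one of the $r$ tests rejects with probability at least $1-\delta'$.

With labels, reject when $\prod_{i\le n}e_j(z_i)\ge1/\delta'$. Property 1 is Markov's inequality. In the setting of property 2, Lemma 7 gives a $j$ with $\mathbb E_Q[1/e_j]\le1-\varepsilon^2/(8m\tau_m)$. By Markov's inequality for the reciprocal product, that test fails to reject with probability at most $e^{-n\varepsilon^2/(8m\tau_m)}/\delta'$. So $n\ge16m\tau_m\varepsilon^{-2}\log(1/\delta')$ suffices.

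Without labels, reject when the sample mean of $h_j$ exceeds $\varepsilon/(2m)$ in absolute value. By Lemma 8 and Hoeffding's inequality, both properties hold once $n\ge8\kappa^2\tau_m^2m^2\varepsilon^{-2}\log(2/\delta')$.

**The output.** Return the intersection $\hat K$ of all sets of size at most $m$ that no test rejects. With probability at least $1-\delta$, none of the failures in properties 1 and 2 occurs. Every shift set then survives, and so contains $\hat K$.

Fix a shift set $I$. If $\hat K=I$, then $R_{\hat K}=0$. Otherwise each $j\in I\setminus\hat K$ is omitted by some surviving set $J_j\supseteq\hat K$. These sets form a configuration none of whose tests rejected. By property 2, $|R_{\hat K}|\le\varepsilon$. ∎

### B.3 Proof of Theorem 2

**Part (a).** For each $K\ne[d]$ and sign $s$, apply Lemma 7 with sparsity $d$, accuracy $\varepsilon/2$, and the configuration $(K,[d],([d]\setminus\{j\})_j)$. Fix a shift set $I$. For $j\notin I\cup K$ we have $\mathbb E_Qe_j=1$, so $\mathbb E_Q[1/e_j]\ge1$ by Jensen's inequality. Hence $sR_K\ge\varepsilon/2$ implies
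$$\sum_{j\in I\setminus K}\big(\mathbb E_Q[1/e_j]-1\big)\le-\gamma,\qquad\gamma=\frac{\varepsilon^2}{32\tau}.\tag{5}$$
Let $\bar e_j=(2e_j/(1+e_j))^2$. Then $\bar e_j\le\min(e_j,4)$ and $\bar e_j^{-1/2}=(1+1/e_j)/2$.

Give each feature wealth $U_j=1$, start from $K=\emptyset$, and repeat these steps with fresh samples.

1. Estimate $R_K$ to within $\varepsilon/4$, with failure probability $\delta/(m+1)$. Stop if the estimate is at most $3\varepsilon/4$ in absolute value. Otherwise let $s$ be its sign.
2. For each new sample, multiply $U_j$ by $\bar e_j$ for all $j\notin K$. As soon as some wealth reaches $d/\delta$, add all such features to $K$ and return to step 1. Wealth is never reset.

If $j$ lies outside some shift set, $U_j$ is a nonnegative supermartingale. By Ville's inequality, the probability of ever adding such a feature is at most $\delta$. If none is added, step 1 runs at most $m+1$ times and uses $O(m\varepsilon^{-2}\log(m/\delta))$ samples in total. If its estimates are accurate, the final set has $|R_K|\le\varepsilon$, and (5) holds throughout step 2.

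To bound the length of step 2, let $\Phi=\prod_{j\in I}U_j^{-1/(2m)}$. By the AM–GM inequality, each sample multiplies $\Phi$ by at most
$$1+\frac1{2m}\sum_{j\in I\setminus K}(1/e_j-1).$$
Under (5), this has conditional mean at most $1-\gamma/(2m)$. On the other hand, $U_j\le4d/\delta$ always, so $\Phi\ge(4d/\delta)^{-1/2}$.

The probability that step 2 uses $n$ samples in total, with all preceding estimates accurate, is thus at most $(4d/\delta)^{1/2}e^{-n\gamma/(2m)}$. This is below $\delta$ for $n\ge Cm\tau\varepsilon^{-2}\log(d/\delta)$. Abort if the sample budget is exceeded, and replace $\delta$ by $\delta/3$.

**A building block.** Put $\alpha=1/(2t)\le1/4$. A *noisy pair* is a pair $(v,v')$ of uniform signs that disagree with probability $\alpha$. For such a pair, $D_v+D_{v'}$ has nonconstant eigenfunctions $v+v'$, $v-v'$ and $vv'-(1-2\alpha)$. Their eigenvalues are $2\alpha$, $2-2\alpha$ and $2$. With one coordinate fixed, the gap is $1$. The gap of a product is the minimum gap of its factors, so both sources below have $\tau=t$.

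**Part (b).** We may assume $m$ is odd, by using $m-1$ pairs otherwise. Let the source consist of a uniform label in $\{1,2\}$, noisy pairs $(v_i,v_i')_{i\le m}$, and $d-2m$ further signs, all independent. Let $f=2$ if $\sum_iv_i>0$, and $f=1$ otherwise. Let $Q$ have weight $2\cdot\mathbf 1\{y=1\}\prod_i(1+\theta v_i)$.

Then $R_\emptyset=Q(\sum_iv_i>0)-1/2$. Its derivative in $\theta$ is
$$\frac m2\binom{m-1}{(m-1)/2}\Big(\frac{1-\theta^2}4\Big)^{(m-1)/2},$$
which is at least $c\sqrt m$ for $\theta\le1/(2\sqrt m)$. For small $\varepsilon$, the choice $\theta=C\varepsilon/\sqrt m$ therefore gives $R_\emptyset>\varepsilon$. A valid procedure must then name some fixed $v_i$ with probability at least $1/(2m)$.

Let $Q'$ use $v_i'$ in place of $v_i$ in the weight. Under $Q'$, the procedure names $v_i$ with probability at most $\delta$. Also $\chi^2(Q\|Q')\le8\theta^2\alpha$. The Cauchy–Schwarz inequality gives
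$$1/(4m^2)\le\delta(1+8\theta^2\alpha)^n.$$
Since $4m^2\le\delta^{-1/2}$, we get $n\ge\log(1/\delta)/(16\theta^2\alpha)$, as claimed.

**Part (c).** Let $y$ be uniform on $\{1,2\}$. Let $(x_1,x_2)$ be a noisy pair given $y=1$, and independent uniform signs given $y=2$. Given $y$, let $x_3,x_4,x_5$ be further independent signs, with mean $1/2$ in class 1 and $-1/2$ in class 2. These are anchors with $\kappa=2$, using $\psi_{k,1}=\frac12+x_k$ and $\psi_{k,2}=\frac12-x_k$.

Let $f=2$ if $x_1=1$, and $f=1$ otherwise. For $i=1,2$, let $Q^{(i)}$ have weight $1+\theta x_i\mathbf 1\{y=1\}$, where $\theta=12\varepsilon$. The two values of $R_\emptyset$ are $\theta/4$ and $\theta(1-2\alpha)/4$, and both exceed $\varepsilon$. So $\{i\}$ is the only explanation for $Q^{(i)}$, and a valid procedure distinguishes the two targets.

Their feature distributions differ by at most $\theta\alpha/2$ at each of the 32 points. Class 2 alone gives every point mass at least $1/512$. Their $\chi^2$ divergence is thus $O(\theta^2\alpha^2)$, and distinguishing them takes $\Omega(t^2/\varepsilon^2)$ samples. ∎

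### B.4 Proof of Theorem 3

We show that the blames decompose $R_K$, that they can be estimated without labels, and that the selector then succeeds.

**The decomposition.** A $K$-step has transition operator $G_K=1-d^{-1}\sum_{j\notin K}D_j$. The mean of $Z_j$ under $Q$ is
$$\beta_j(K)=\frac1d\sum_{k=0}^{N-1}\langle w,D_jG_K^k\ell\rangle.$$
If $j$ lies outside some shift set, then $D_jw=0$, so $\beta_j(K)=0$. The sum over $j$ telescopes:
$$\sum_{j\notin K}\beta_j(K)=\langle w,\ell-G_K^N\ell\rangle.$$

The operator $G_K$ is self-adjoint and positive semidefinite, and it fixes $L^2(\mathcal F_K)$. By (2), its norm on the orthogonal complement is at most $1-1/(d\tau)$. Hence $\|G_K^N\ell-\Pi_K\ell\|\le e^{-T/\tau}\le\varepsilon/(2M)$. For any shift set $I$, it follows that
$$\Big|R_K-\sum_{j\in I\setminus K}\beta_j(K)\Big|\le\varepsilon/2.\tag{6}$$

**Removing labels.** Fix $I$. At least $m+1$ blocks are disjoint from it. Let $B=B_b$ be one of them. The conditional mean of $Z_j(x^a,a)$ given $x$ is a bounded function $\zeta_a(x_{B^c})$. Since $w$ is $\mathcal F_{B^c}$-measurable, Definition 3 gives
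$$\mathbb E_QZ_{j,b}=\sum_a\mathbb E[w\,\psi_{b,a}\,\zeta_a]=\mathbb E_Q\,\zeta_y(x_{B^c})=\beta_j(K).$$
The last equality holds because redrawing $B$ with the true label preserves $Q$.

Now allow errors of size $\eta$. One evaluation of $Z_j(x^a,a)$ makes at most $2N$ sampler calls. By coupling, the mean of $Z_{j,b}$ changes by at most $T\eta+4\kappa TN\eta\le\xi/2$. In either case $|Z_{j,b}|\le2\kappa T$.

**Selection.** Regard the internal randomness for each $K$ as drawn in advance. Apply Hoeffding's inequality with accuracy $\xi/2$ to every $K\subseteq I$, every $j\notin K$, and every block disjoint from $I$. There are at most $2^md(2m+1)$ such triples. For the stated $n$, with probability at least $1-\delta$, all their averages are within $\xi$ of $\beta_j(K)$. These blocks form a majority, so every median is within $\xi$ as well.

On this event, any added feature has $\beta_j(K)\ne0$ and so belongs to every shift set. By induction $K\subseteq I$ throughout, and some round among the first $m+1$ adds nothing. In that round $|\beta_j(K)|\le2\xi$ for all $j\notin K$. By (6), $|R_K|\le2m\xi+\varepsilon/2=\varepsilon$.

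Each round evaluates $Z_j$ at most $d(2m+1)Ln$ times, at a cost of $O(dT)$ calls each. With labels, average $Z_j$ directly. ∎

### B.5 Proofs of Corollaries 4 and 5

**Corollary 4(a).** We check the hypotheses of Theorem 3.

*Mixing.* Flipping $x_k$ changes the conditional distribution of $x_j$ by at most $|\Theta_{jk}|$ in total variation. By path coupling, a $K$-step contracts Hamming distance by the factor $1-(1-\omega)/d$. A chain that contracts by a factor $1-\gamma$ has spectral gap at least $\gamma$ [17, Theorem 13.1]. So $\tau\le1/(1-\omega)$.

*Weights.* Every single-feature conditional probability is at least $1/(1+e^4)$. Thus $w\le1/P(x_I,y)\le4(1+e^4)^m$, and $\log M=O(m)$.

*Anchors.* The conditional mean of $x_k$ is $\mu_{k,y}=\tanh(h_{y,k}+\sum_l\Theta_{kl}x_l)$. If $|h_{1,k}-h_{2,k}|\ge1/2$, then $|\mu_{k,1}-\mu_{k,2}|\ge c$. Such a feature is an anchor with $\kappa=O(1)$, using
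$$\psi_{k,1}=\frac{x_k-\mu_{k,2}}{\mu_{k,1}-\mu_{k,2}},\qquad\psi_{k,2}=1-\psi_{k,1}.$$

*Learning.* For Ising models with bounded absolute row sums and fields, $\Theta$ can be estimated entrywise to accuracy $\nu$ with $\mathrm{poly}(d,1/\nu,\log(1/\delta))$ time and samples [18]. Next, solve the empirical version of
$$\mathbb E[x_k\mid y]=\mathbb E\Big[\tanh\Big(h_{y,k}+\sum_l\Theta_{kl}x_l\Big)\Bigm|y\Big]$$
for $h_{y,k}\in[-2,2]$. The right side has derivative at least $c$ there, so polynomially many samples give error $O(d\nu)$.

Use as anchors any $2m+1$ features whose estimated field gap is at least $3/4$. The resulting samplers and anchor functions have uniform error $O(d\nu)$. This is below $\eta$ for an inverse-polynomial $\nu$.

**Corollary 4(b).** On the first $m$ features, take all couplings equal to $\omega/m$ and zero fields. Make the other features independent given $y$, with fields $\pm1/2$ according to the class.

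Let $S=\sum_{j\le m}x_j$. Up to normalization, $P(S=am)$ equals
$$\exp\big\{m\big[\omega a^2/2+H((1+a)/2)\big]+O(\log m)\big\},$$
where $H$ is binary entropy in nats. The bracket has second derivative $\omega-1>0$ at $a=0$, so its maximum lies elsewhere. Hence $p:=P(|S|\le1)\le e^{-\Omega(m)}$.

In (1), take $K=\emptyset$, $I=[m]$, $J_j=[m]\setminus\{j\}$ and $g=\operatorname{sign}S$. The left side is at least $1-p$. Each summand on the right is at most $\|g-\operatorname{sign}(S-x_j)\|^2\le p$. So $\tau_m\ge(1-p)/(mp)$, and Theorem 1(a) applies. ∎

**Corollary 5.** Run the algorithm, using the loss of $f_K$ in the round whose current set is $K$. The models $f_K$ are independent of the target samples, so the proof of Theorem 3 is unchanged. For the final $K$, we have $Q_K\in\mathcal N_K\subseteq\mathcal N_I$ and $\Pi_Kw\le M$. Therefore
$$\mathbb E_Q\ell_{f_K}\le\mathbb E_{Q_K}\ell_{f_K}+\varepsilon\le W_K(f_K)+\varepsilon\le\inf_{\mathcal H}W_K+2\varepsilon\le\inf_{\mathcal H}W_I+2\varepsilon.\qquad∎$$

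### B.6 Proof of Theorem 6

Let $A$ be a parity-check matrix of the code, so that any $2m$ of its columns are linearly independent over $\mathbb F_2$. We are given a nonzero syndrome $u=Ae$, where $e$ has weight at most $m$, and must find $e$.

Let $y$ be uniform on $\{1,2\}$, and let $v=A^\top s$ for an independent uniform vector $s$. The features are the coordinates of $v$, together with $2m+1$ anchors as in the proof of Theorem 2(c).

Any $2m$ features are independent given $y$. So for any configuration and $g\in L^2(\mathcal F_I)$, we have $\Pi_{J_j}g=\Pi_{J_j\cap I}g$. This gives $\|g-\Pi_{J_j}g\|\ge\|g-\Pi_{I\setminus\{j\}}g\|$. The Efron–Stein inequality, applied conditionally on $\mathcal F_K$, yields $\tau_m=1$.

Find any solution $e'$ of $Ae'=u$ by Gaussian elimination. On the support of the source, $e'\cdot v=u\cdot s=e\cdot v$. Let $f=2$ if $e'\cdot v=1$, and $f=1$ otherwise. Let $Q$ be the source conditioned on $y=1$ and $u\cdot s=1$. Its weight is at most $4$, and $\operatorname{supp}e$ is a shift set. The model, the target and all source conditionals can be simulated by linear algebra without knowing $e$.

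If $K\subsetneq\operatorname{supp}e$, then $e\cdot v$ is uniform given $\mathcal F_K$, so $R_K=1/2$. The only $\frac14$-explanation is therefore $\operatorname{supp}e$, and the algorithm recovers $e$. ∎
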